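\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}

\title{\LARGE \bf Exact Dynamic Average Consensus with Pure Differential Privacy from an Eavesdropper's Independent Receiver Noise: A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic average consensus can be both exact and differentially private if privacy covers only changes of a reference signal that die out fast enough. We determine when channel noise removes this restriction. We consider a known synchronous network whose memoryless links carry symbols from finite alphabets. On each edge, a passive adversary either sees the received signals or listens through its own independent noise. An edge of the second kind is called protected if it has a symbol whose posterior probability, for the adversary, is bounded away from one. We prove that exact convergence is compatible with infinite-horizon pure $\epsilon$-differential privacy for \emph{arbitrary} changes of the reference signals if and only if the protected edges connect the network. Every $\epsilon>0$ is then attainable without pre-shared keys or computational assumptions, even if the adversary's channel is far better than the agents'. Convergence is almost sure for signals with increments $o(1/\ln k)$. Under Gaussian or Laplace receiver noise, this condition on a monotone increment bound is necessary even without privacy. When some edges are unprotected or some agents are honest-but-curious, we characterize the pairs of constant inputs that can be hidden. For Gaussian eavesdropper noise of any positive variance, an edge is protected exactly when some symbol lies in the convex hull of the others.
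\end{abstract}

\section{Introduction}

In dynamic average consensus, each agent of a network measures one time-varying reference signal, and all agents must follow the average of these signals by talking to their neighbors. The problem is a basic component of distributed estimation, control and optimization \cite{kia}. Since the messages can reveal the signals, one would like them to be differentially private without losing exact convergence.

The two goals conflict. Differentially private consensus by noise injection \cite{huang} cannot converge to the exact average of constant inputs \cite{nozari}. Wang \cite{wang} obtained both exact tracking and pure differential privacy (DP) over the infinite horizon by weakening the coupling between agents over time. The price is in the adjacency relation: two signals are protected only if their difference lies below a summable envelope. The long-run value of a signal, which is often the sensitive quantity, is not covered. Other exact methods use computational assumptions \cite{ruan} or masks exchanged in secret \cite{gupta,maithripala}.

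It is also observed in \cite{wang} that channel noise can be treated as a form of DP-noise. Channel noise has been used as a privacy mechanism in federated learning \cite{liu} and, recently, in cooperative control \cite{ma}. The latter work obtains a finite infinite-horizon $(\epsilon,\delta)$ budget, with a tracking error that converges to a random limit. Physical noise, however, differs from injected noise in one respect: an eavesdropper's receiver has its own noise. This paper asks when that difference allows exact tracking with pure DP and no restriction on adjacency.

Information-theoretic cryptography provides the starting point. Wyner \cite{wyner} showed that one can communicate secretly past an eavesdropper with a worse channel. Maurer \cite{maurer} and Ahlswede and Csisz\'ar \cite{ahlswede} showed that two-way discussion yields a secret key even against a better channel with independent noise. These guarantees, like semantic security \cite{bellare}, average over the eavesdropper's observations, so rare observations may reveal everything. Pure DP must hold for every event, however unlikely. Pointwise guarantees have been studied through resolvability and smoothing in the R\'enyi divergence of order infinity \cite{yu,pathegama}. That work concerns one-way coding, which cannot defeat an eavesdropper who can simulate the receiver.

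In this paper, we answer the question for links with finite input alphabets and a passive adversary. Call an overheard edge \emph{protected} if it has a \emph{deniable} symbol, one that the adversary can never identify with near certainty. We prove the following.
\begin{itemize}
\item If the protected edges connect the network, then for every $\epsilon>0$ there is an algorithm that is $\epsilon$-DP for arbitrary changes of all reference signals. It tracks the average almost surely when the increments are $o(1/\ln k)$ (Theorems \ref{th:conv} and \ref{th:dp}).
\item If the receivers' output laws have a common component, as with Gaussian or Laplace noise, this condition on a monotone increment bound cannot be weakened, even without privacy (Theorem \ref{th:slow}).
\item In general, the protected edges split the agents outside a curious coalition into clusters. The algorithm hides all changes of their signals that preserve the cluster sums. Unless one cluster is the whole network, no exact algorithm hides a persistent change of a cluster sum (Theorems \ref{th:dp} and \ref{th:nec}).
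\end{itemize}
The criterion differs from the classical one. Binary signaling over Gaussian channels has a positive secret-key rate, yet it cannot hide a persistent change with any finite $\epsilon$. Three amplitude levels permit every $\epsilon>0$.

The main step is a key-agreement procedure that is secret for \emph{every} observation (Theorem \ref{th:key}). It builds on the hashing scheme of \cite{maurer,ahlswede}. One agent also runs a private test, which almost certainly fails whenever the adversary could have guessed the shared string. On failure, the agent silently replaces its key by a random one. The test statistic plays a role similar to the tradeoff functions of entropy accumulation \cite{dupuis}. Once keys are available, we use standard pairwise masking, as in \cite{gupta}. To our knowledge, the deniability criterion and the pointwise guarantee against a stronger eavesdropper are new.

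{\bf Notations:} We write $[m]=\{1,\ldots,m\}$, $\ZZ_M$ for the integers modulo $M$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_1$ for the sum of absolute values. A superscript on a signal or a state is a time index. The indicator of an event is ${\bf 1}\{\cdot\}$, and {\it a.s.} stands for almost surely.

\section{Problem Formulation and Preliminaries}

\subsection{On Dynamic Average Consensus}

There are $m\ge2$ agents on a connected undirected graph with edge set $\cE$. Agent $i$ has a deterministic reference signal $r_i^k\in\mathbb{R}^d$, $k\ge0$. We call $r=(r_1,\ldots,r_m)$ the input and put $\bar r^k=\frac1m\sum_i r_i^k$.

At iteration $k$, agent $i$ computes a state $x_i^k$ and sends one symbol to each neighbor. These may depend on $r_i^0,\ldots,r_i^k$, on its earlier receptions, and on its private randomness. The agents' private randomness is independent, so they share no key. An algorithm is any measurable rule of this form. It may be designed with knowledge of the graph and the channels, and it is known to the adversary. The goal is $x_i^k-\bar r^k\to0$ for all $i$.

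\begin{assumption}\label{as:link}
Each edge has a finite alphabet $\cU$, with $|\cU|\ge2$, and a channel $W$, which is the same in both directions. When $u\in\cU$ is sent, the receiver obtains $y\sim W(\cdot|u)$. The laws $W(\cdot|u)$, $u\in\cU$, are distinct. The noise is independent across edges, directions and iterations.
\end{assumption}

Alphabets and channels may differ between edges, and output spaces are standard Borel. We use the following form of the channel coding theorem. It follows from the positivity of the error exponent below capacity, after quantizing the output.

\begin{lemma}[{\cite[Ch.~5]{gallager}}]\label{le:code}
Under Assumption \ref{as:link}, there is an integer $c$ such that, for every $n\ge1$, an $n$-bit message can be sent over any edge in $cn$ iterations, with error probability at most $2^{-n}$ for each message.
\end{lemma}

We also use Hoeffding's inequality \cite{hoeffding}. A sum of independent variables with ranges of lengths $l_t$ exceeds its mean by $s>0$ or more with probability at most $\exp(-2s^2/\sum_t l_t^2)$. The same holds for the lower tail.

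Finally, we need a rounding rule under which a sum of rounded values reveals only the sum of the original values. The band-limited rule below is in the spirit of Widrow's quantization theorem \cite{widrow}. Let $\Phi(t)=(1-\cos\pi t)/(\pi t)^2$, with $\Phi(0)=1/2$.

\begin{lemma}\label{le:round}
For $a\in\mathbb{R}$, the formula $\PP[q=l]=\Phi(l-a)$ defines a random integer $q$, and $\PP[|q-a|>s]\le1/s$ for $s\ge1$. If $q_i$ are independent with centers $a_i$, the law of $\sum_iq_i$ depends on the centers only through $\sum_ia_i$.
\end{lemma}
\begin{proof}
The numbers $\Phi(l-a)$ are nonnegative and summable. They are the Fourier coefficients of the function $(1-|\omega|/\pi)e^{\mathrm{i}a\omega}$ on $[-\pi,\pi]$, whose periodic extension is continuous. This function equals one at zero, so it is the characteristic function of $q$ on that interval. Multiplying characteristic functions proves the last claim. The tail probability is at most $\frac4{\pi^2}(s^{-2}+s^{-1})\le1/s$.
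\end{proof}

\subsection{On Differential Privacy}

\begin{assumption}\label{as:adv}
The adversary is passive and obtains a value $z$ for every transmitted symbol $u$. Each edge is of one of two kinds, the same in both directions:
\begin{itemize}
\item \emph{intercepted}: $z=y$;
\item \emph{overheard}: $z\sim V(\cdot|u)$, where $V$ is a channel attached to the edge whose noise is independent of all other randomness.
\end{itemize}
The adversary also sees the signals, randomness and receptions of a possibly empty set $\cC$ of agents, who follow the algorithm.
\end{assumption}

We write $\cO$ for everything the adversary sees over the infinite horizon, and $\PP_r$ for probability under the input $r$.

\begin{definition}\label{de:deny}
A symbol $u_*$ of an overheard edge is \emph{deniable} if there is $\kappa<\infty$ such that
\begin{equation}\label{eq:deny}
V(A|u_*)\le\kappa\sum_{u\ne u_*}V(A|u)
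\end{equation}
for every measurable set $A$. An edge is \emph{protected} if it is overheard and has a deniable symbol. The \emph{clusters} are the connected components of the graph formed by the agents outside $\cC$ and the protected edges between them.
\end{definition}

\begin{definition}\label{de:adj}
Two inputs $r$ and $r'$ are \emph{adjacent} if
\begin{itemize}
\item $r_i=r_i'$ for all $i\in\cC$;
\item $\sum_{i\in\cH}r_i^k=\sum_{i\in\cH}r_i'^k$ for all $k$ and every cluster $\cH\ne[m]$.
\end{itemize}
\end{definition}

\begin{definition}\label{de:dp}
An algorithm \emph{hides} a pair $r,r'$ with budget $\epsilon$ if
\begin{equation}\label{eq:dp}
\PP_r[\cO\in A]\le e^\epsilon\,\PP_{r'}[\cO\in A]
\end{equation}
for all measurable $A$, and likewise with $r$ and $r'$ exchanged. It is \emph{$\epsilon$-differentially private} if it hides every adjacent pair with budget $\epsilon$.
\end{definition}

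\begin{remark}
If $\cC$ is empty and the protected edges connect the network, then \emph{all} inputs are adjacent. The adversary of \cite{wang} corresponds to the other extreme, in which every edge is intercepted and every cluster is a single agent. Our stronger guarantee therefore rests on a different assumption about the adversary. Theorem \ref{th:nec} shows that it is unattainable when all edges are intercepted.
\end{remark}

\section{Differentially-private dynamic average consensus}\label{se:alg}

The algorithm has two layers. The first generates keys on a protected edge, and the second uses them to sum the reference signals.

Fix a protected edge, with $u_*$ and $\kappa$ as in \eqref{eq:deny}. We first reduce each reception to one bit. For each $u\ne u_*$, the bounded measurable functions with equal integrals under $W(\cdot|u)$ and $W(\cdot|u_*)$ form a proper subspace. Choose $\varrho$ outside these finitely many subspaces, and rescale it affinely to take values in $[\frac14,\frac34]$. The receiver turns $y$ into a bit that equals $1$ with probability $\varrho(y)$. This gives a channel $w(b|u)\in[\frac14,\frac34]$, $b\in\{0,1\}$, with
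\[
\Delta\triangleq\min_{u\ne u_*}|w(1|u)-w(1|u_*)|>0 .
\]
Set
\[
\theta=\frac1{1+\kappa},\qquad g=\frac{\theta\Delta^2}2,\qquad\lambda=\frac g{5|\cU|}\le\frac1{80},
\]
and define the test function
\[
F(u,b)=-\ln w(b|u)+g\,{\bf 1}\{u=u_*\}\in[0,2].
\]
For a uniform symbol $u$ and the resulting bit $b$, let $h\le\ln2$ be the mean of $-\ln w(b|u)$. The mean of $F(u,b)$ is then $h+5\lambda$.

Given an integer $M\ge2$ and $\delta\in(0,1)$, let $N$ be the least integer with $N\ge N_0$ and
\begin{equation}\label{eq:xi}
\xi\triangleq e^{-N\lambda^2/4}\le\frac{\delta^3}{128M^3}.
\end{equation}
The constant $N_0$ depends only on $|\cU|$ and $\lambda$, and is fixed in Lemma \ref{le:pass}. Let $J=\lceil e^{N(h+2\lambda)}\rceil\le4^N$. We use two public maps, $\phi:\{0,1\}^N\to[J]$ and $\psi:\{0,1\}^N\to\ZZ_M$. They are chosen in Lemmas \ref{le:agree} and \ref{le:pass}, respectively.

\medskip
\noindent\rule{\columnwidth}{0.5pt}
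\noindent\textbf{Algorithm 1: Key generation with silent rejection}

\noindent\rule{\columnwidth}{0.5pt}
In one \emph{pass}, one endpoint of the edge is the prober and the other is the responder.
\begin{enumerate}
\item[a)] The prober sends independent uniform symbols $U=(U_1,\ldots,U_N)$. The responder turns its receptions into bits $B=(B_1,\ldots,B_N)$ and sets $K'=\psi(B)$.
\item[b)] With probability $1-\xi^2$, the responder sets $S=\phi(B)$. Otherwise it draws $S$ uniformly from $[J]$. It returns $S$ as a $2N$-bit message, using Lemma \ref{le:code}.
\item[c)] Suppose that the prober sent $u$ and decodes $s$. It \emph{accepts} $b\in\{0,1\}^N$ if
\begin{align}
\PP[B=b\mid U=u,S=s]&\ge1-\xi,\label{eq:post}\\
\textstyle\sum_{t=1}^NF(u_t,b_t)&\ge N(h+4\lambda).\label{eq:test}
\end{align}
At most one $b$ qualifies. If one does, the prober sets $K=\psi(b)$. Otherwise it \emph{rejects} and draws $K$ uniformly from $\ZZ_M$. It does not announce its decision.
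\end{enumerate}
The endpoints $i$ and $j$ run two independent passes with their roles exchanged. Each adds its two values modulo $M$. Independently with probability $\delta/4$, each then replaces its sum by a uniform element of $\ZZ_M$. The results are the keys $K_i$ and $K_j$.

\noindent\rule{\columnwidth}{0.5pt}
\medskip

Algorithm 1 takes a fixed number of iterations, of order $\ln(M/\delta)$, and does not use the reference signals.

The second layer works in consecutive frames. Fix a rooted spanning tree. If the protected edges connect the network, choose the tree among them and call it \emph{padded}.

\medskip
\noindent\rule{\columnwidth}{0.5pt}
\noindent\textbf{Algorithm 2: Exact private dynamic average consensus}

\noindent\rule{\columnwidth}{0.5pt}
Parameters: $p\ge1$ and an integer $n_0\ge0$. The states are zero during the first frame.

\noindent{\bf for frames $\ell=1,2,\ldots$ do}

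Let $t_\ell$ be the first iteration of the frame, and put
\[
n=n_\ell=n_0+\lceil2p\log_2(\ell+1)\rceil,\quad M=2^{4n},\quad\delta=2^{-n}.
\]
Perform the following steps for each of the $d$ coordinates.
\begin{enumerate}
\item[a)] Agent $i$ draws $q_i$ as in Lemma \ref{le:round}, centered at the given coordinate of $4^nr_i^{t_\ell}$.
\item[b)] Every protected edge runs Algorithm 1 three times. The first key pair is a mask. The other two are pads, one for each direction.
\item[c)] Agent $i$ forms $v_i\in\ZZ_M$ from $q_i$. For each protected edge $\{i,j\}$, it adds its mask key if $i<j$ and subtracts it if $i>j$.
\item[d)] Partial sums of the $v_i$ modulo $M$ are passed up the tree, and the total is passed down. Messages are sent one at a time, using Lemma \ref{le:code}. If the tree is padded, the sender first adds its pad key, and the receiver subtracts its own after decoding.
\item[e)] Each agent lifts its total to $(-M/2,M/2]$ and divides by $m4^n$. The result is the corresponding coordinate of its state throughout frame $\ell+1$.
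\end{enumerate}
\noindent\rule{\columnwidth}{0.5pt}
\medskip

The schedule is fixed in advance, and idle links carry a fixed symbol. We let frame $\ell$ last exactly $C_0n_\ell$ iterations. Here $C_0$ is a sufficiently large integer that depends only on the graph, the channels and $d$. The algorithm does not depend on $\cC$.

\section{Convergence Analysis}

We first show that rejection is rare.

\begin{lemma}\label{le:agree}
There is a map $\phi$ such that, for every $\psi$, Algorithm 1 satisfies $\PP[K_i\ne K_j]\le\delta$.
\end{lemma}
\begin{proof}
We use random binning \cite{slepian}. Consider the list of strings $b$ with $\prod_tw(b_t|U_t)\ge e^{-N(h+\lambda)}$. It has at most $e^{N(h+\lambda)}$ members. By Hoeffding's inequality, it misses $B$ with probability at most $e^{-N\lambda^2/2}=\xi^2$. For a uniformly random $\phi$, another member has the same image as $B$ with probability at most $e^{-N\lambda}\le\xi^2$. Also $\PP[S\ne\phi(B)]\le\xi^2$.

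We can therefore fix $\phi$ so that the maximum a posteriori estimate of $B$ from $(U,S)$ errs with probability at most $3\xi^2$. By Markov's inequality, this estimate violates \eqref{eq:post} with probability at most $3\xi$. By Hoeffding's inequality, the true string violates \eqref{eq:test} with probability at most $\xi^2$. The returned message is decoded wrongly with probability at most $4^{-N}\le\xi$. Hence each pass has $\PP[K\ne K']\le4\xi+4\xi^2\le6\xi$, and $\PP[K_i\ne K_j]\le12\xi+\delta/2\le\delta$.
\end{proof}

\begin{theorem}\label{th:conv}
Let Assumption \ref{as:link} hold, and let every reference signal have bounded increments. Then, {\it a.s.}, Algorithm 2 satisfies
\begin{equation}\label{eq:rate}
\|x_i^k-\bar r^k\|\le\max_{0\le s\le6pC_0\ln k}\|\bar r^k-\bar r^{k-s}\|+k^{-p}
\end{equation}
for all $i$ and all sufficiently large $k$. In particular, if $\|\bar r^{k+1}-\bar r^k\|\ln k\to0$, then $x_i^k-\bar r^k\to0$ {\it a.s.}
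\end{theorem}
\begin{proof}
Call a frame good if all key pairs agree, all tree messages are decoded correctly, and every $q_i$ is within $2^n$ of its center. By Lemmas \ref{le:code}--\ref{le:agree}, frame $\ell$ fails to be good with probability at most $3d(|\cE|+m)2^{-n_\ell}$. This is summable, so {\it a.s.} all but finitely many frames are good.

In a good frame, masks and pads cancel, and every agent obtains $\sum_iq_i$ modulo $M$. We have $t_\ell=O(\ell\ln\ell)$ and $4^{n_\ell}\ge\ell^4$. Bounded increments thus give $\|r_i^{t_\ell}\|=o(4^{n_\ell})$, so $|\sum_iq_i|<M/2$ in all late good frames. For large $\ell$ and $t_{\ell+1}\le k<t_{\ell+2}$, it follows that
\[
\|x_i^k-\bar r^{t_\ell}\|\le\sqrt d\,2^{-n_\ell}\le\sqrt d\,(\ell+1)^{-2p}\le k^{-p}.
\]
Moreover, $k-t_\ell\le2C_0n_{\ell+1}\le6pC_0\ln k$ for large $k$, because $\ell\le k$ and $2/\ln2<3$. This proves \eqref{eq:rate}. The last claim follows by summing increments.
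\end{proof}

The logarithmic lag in \eqref{eq:rate} is forced by the noisy links, whether or not privacy is required.

\begin{theorem}\label{th:slow}
Let Assumption \ref{as:link} hold. Suppose that there are an agent $i$ and $\beta\in(0,1)$ such that each edge at $i$ has a probability measure $\nu$ with $W(\cdot|u)\ge\beta\nu$ for all $u$. Then there is $c'>0$ with the following property. For every positive nonincreasing sequence $\gamma(k)$ and every algorithm, some input with $\|r_j^{k+1}-r_j^k\|\le\gamma(k)$ for all $j,k$ satisfies, {\it a.s.} for all large $l$,
\[
\max_{2^{l-1}\le k<2^l}\|x_i^k-\bar r^k\|\ge c'\,l\,\gamma(2^l).
\]
Consequently, {\it a.s.} exact tracking of all such inputs is possible if and only if $\gamma(k)\ln k\to0$.
\end{theorem}
\begin{proof}
Let $L=\lfloor l\ln2/(2m\ln(1/\beta))\rfloor$, so that $\beta^{mL}\ge2^{-l/2}$. For each large $l$, place $\lfloor2^{l-2}/L\rfloor$ disjoint windows of length $2L$ in $[2^{l-1},2^l)$. Fix $j\ne i$. In a window that starts at $t$, let the first coordinate of $r_j^{t+s}$ be $\pm\gamma(2^l)\min\{s,2L-s\}$, with an independent fair sign for each window. All other values are zero. The increment bound holds.

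Each reception of agent $i$ can be generated by an independent coin that, with probability $\beta$, draws it from $\nu$ regardless of the symbol sent. With probability at least $2^{-l/2}$, this happens to all its receptions at times $t,\ldots,t+L-1$. Given this event and the past, $x_i^{t+L}$ is independent of the sign. Hence, given the past, each window has an error of at least $L\gamma(2^l)/m$ with probability at least $2^{-l/2-1}$.

The probability that no window in $[2^{l-1},2^l)$ has such an error is at most $\exp(-2^{-l/2-1}\lfloor2^{l-2}/L\rfloor)$, which is summable in $l$. The Borel--Cantelli lemma and Fubini's theorem give a fixed choice of signs with the stated property.

If $\gamma(k)\ln k\not\to0$, monotonicity gives $l\gamma(2^l)\not\to0$, so exact tracking fails. The converse is Theorem \ref{th:conv}.
\end{proof}

\begin{remark}
The hypothesis of Theorem \ref{th:slow} holds for Gaussian and Laplace receiver noise. For $\gamma(k)=(k+1)^{-a}$ with $0<a\le p$, the optimal almost-sure error then has order $k^{-a}\ln k$, and Algorithm 2 attains it. The budget $\epsilon$ will enter only through $n_0$, so it affects when \eqref{eq:rate} starts to hold but not the bound itself. Note also that Theorem \ref{th:conv} needs only the average to slow down.
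\end{remark}

\section{Differential-privacy Analysis}

Consider one pass of Algorithm 1. Given the adversary's observations of step a), the symbols $U_t$ are independent. By \eqref{eq:deny}, their conditional laws {\it a.s.} lie in the polytope
\[
\Pi=\{\pi\text{ a probability vector on }\cU:\ \pi(u_*)\le1-\theta\}.
\]
This polytope is the convex hull of fewer than $2|\cU|$ points. They are the point masses at $u\ne u_*$, and the laws that put mass $1-\theta$ on $u_*$ and $\theta$ on one other symbol.

The next lemma explains the test \eqref{eq:test}. If a bit is likely from the adversary's point of view, then the conditional mean of $F$ given that bit is small.

\begin{lemma}\label{le:witness}
Let $\pi\in\Pi$, $b\in\{0,1\}$ and $\bar w=\sum_u\pi(u)w(b|u)$. Then
\[
\sum_u\frac{\pi(u)w(b|u)}{\bar w}F(u,b)\le-\ln\bar w .
\]
\end{lemma}
\begin{proof}
Write $w_u=w(b|u)$. The variance of $w_u$ under $\pi$ is
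\begin{align*}
\sigma^2&=\tfrac12\textstyle\sum_{u,u'}\pi(u)\pi(u')(w_u-w_{u'})^2\\
&\ge\pi(u_*)(1-\pi(u_*))\Delta^2\ge2g\,\pi(u_*).
\end{align*}
The function $s\ln s$ has second derivative at least one on $(0,1]$. Therefore
\begin{align*}
\textstyle\sum_u\pi(u)w_u\ln w_u&\ge\bar w\ln\bar w+\sigma^2/2\\
&\ge\bar w\ln\bar w+g\,\pi(u_*)w_{u_*}.
\end{align*}
Rearranging and dividing by $\bar w$ gives the claim.
\end{proof}

Call a law of $(K,K')$ on $\ZZ_M^2$ \emph{one-sided} if it is a mixture of two laws. Under the first, $K=K'$ is uniform. Under the second, $K$ is uniform and independent of $K'$, and $K'$ has an arbitrary law.

\begin{lemma}\label{le:pass}
Under Assumptions \ref{as:link} and \ref{as:adv}, the constant $N_0$ and the map $\psi$ can be chosen so that the following holds {\it a.s.} Given $S$ and the overheard values of one pass, the conditional law of $(K,K')$ is within $4M\xi$ in $\|\cdot\|_1$ of a one-sided law.
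\end{lemma}
\begin{proof}
Suppose first that the prober receives $S$ without error. For $\pi=(\pi_1,\ldots,\pi_N)\in\Pi^N$, let $\PP_\pi$ describe the pass when the $U_t$ are independent with laws $\pi_t$ and all other rules are unchanged. The adversary's noise is independent of the rest of the pass. Conditioning on the overheard values of step a) therefore yields some $\PP_\pi$, and those of step b) add nothing once $S$ is given. So it suffices to study $\PP_\pi[\,\cdot\mid S=s]$ for all $\pi$ and $s$.

Let $G$ be the event that the prober accepts the true string $B$, and $E$ the event that it accepts another string. Neither event depends on $\psi$. The law of $B$ given $(U,S)$ does not depend on $\pi$, so \eqref{eq:post} gives
\begin{equation}\label{eq:wrong}
\PP_\pi[E\mid S=s]\le\xi .
\end{equation}
Put $P_b=\PP_\pi[G,\,B=b\mid S=s]$. Call $b$ \emph{heavy} if $\PP_\pi[B=b]>e^{-N(h+3\lambda)}$, and \emph{light} otherwise.

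\emph{Heavy strings fail the test.} Given $B=b$, the symbols $U_t$ are independent of each other and of $S$. For heavy $b$, Lemma \ref{le:witness} gives
\[
\EE_\pi\Big[\sum_tF(U_t,b_t)\,\Big|\,B=b\Big]\le-\ln\PP_\pi[B=b]<N(h+3\lambda).
\]
By Hoeffding's inequality, \eqref{eq:test} holds with probability at most $\xi^2$ given $B=b$ and $S=s$. Hence
\begin{equation}\label{eq:heavy}
\sum_{b\text{ heavy}}P_b\le\xi^2 .
\end{equation}

\emph{Light strings are spread evenly by $\psi$.} The randomization in step b) ensures $\PP_\pi[S=s]\ge\xi^2/J$. Since $e^{-N\lambda}\le\xi^7$ and $\xi\le\frac12$, every light $b$ has
\[
P_b\le e^{-N(h+3\lambda)}J\xi^{-2}\le2e^{-N\lambda}\xi^{-2}\le\xi^4 .
\]
Thus $\sum_{b\text{ light}}P_b^2\le\xi^4$. Choose the values $\psi(b)$ independently and uniformly. For fixed $\pi$, $s$ and $a\in\ZZ_M$, Hoeffding's inequality shows that
\begin{equation}\label{eq:light}
\Big|\sum_{b\text{ light}}P_b\big({\bf 1}\{\psi(b)=a\}-\tfrac1M\big)\Big|\le\xi
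\end{equation}
fails with probability at most $2\exp(-2/\xi^2)$.

Restrict each $\pi_t$ to the vertices of $\Pi$. There are then at most $(2|\cU|)^N4^N\xi^{-1}$ triples $(\pi,s,a)$. This number is exponential in $N$, while the failure probability is doubly exponentially small. Choose $N_0$ so that their product is below one for all $N\ge N_0$, and fix a map $\psi$ that satisfies \eqref{eq:light} for all these triples. Together with \eqref{eq:heavy}, this yields
\begin{multline}\label{eq:flat}
\Big|\PP_\pi[G,K=a,S=s]-\tfrac1M\PP_\pi[G,S=s]\Big|\\
\le2\xi\,\PP_\pi[S=s].
\end{multline}
Each probability in \eqref{eq:flat} is affine in each $\pi_t$ separately. Hence \eqref{eq:flat} extends from the vertices to all of $\Pi^N$.

\emph{Comparison with a one-sided law.} On $G$ we have $K=K'$. On rejection, $K$ is uniform and independent of $K'$. Consider the one-sided law that gives $(a,a')$ the mass
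\[
\frac{{\bf 1}\{a=a'\}\PP_\pi[G\mid S=s]+\PP_\pi[G^c,K'=a'\mid S=s]}M .
\]
By \eqref{eq:flat} and \eqref{eq:wrong}, the conditional law of $(K,K')$ is within $2M\xi+2\xi$ of it.

Finally, the prober's receiver noise is independent of $S$ and of all overheard values. Given these, a decoding error has probability at most $4^{-N}\le\xi$. This adds at most $2\xi$ to the distance, and $2M\xi+4\xi\le4M\xi$.
\end{proof}

After one pass, the adversary may still know the responder's value. The second pass removes this asymmetry.

\begin{theorem}\label{th:key}
Let Assumptions \ref{as:link} and \ref{as:adv} hold. On a protected edge, Algorithm 1 takes $O(\ln(M/\delta))$ iterations and has $\PP[K_i\ne K_j]\le\delta$. Almost surely, the conditional law $\mu$ of $(K_i,K_j)$ given the overheard values satisfies
\begin{equation}\label{eq:shift}
\mu(a+t,a'+t)\le e^\delta\mu(a,a')\quad\text{for all }a,a',t\in\ZZ_M .
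\end{equation}
\end{theorem}
\begin{proof}
The duration follows from \eqref{eq:xi} and Lemma \ref{le:code}, and the agreement bound is Lemma \ref{le:agree}. Inequality \eqref{eq:shift} is preserved by averaging, so we may also condition on the two returned messages. The passes remain independent under this conditioning.

Call a law on $\ZZ_M^2$ invariant if it is unchanged by every shift $(t,t)$. The convolution of a one-sided law with the transpose of another is invariant. Indeed, three of its four mixture components contain a uniform common value as a summand, and the fourth is uniform on $\ZZ_M^2$. By Lemma \ref{le:pass}, the pair of sums therefore has a law within $8M\xi$ of an invariant law.

The final random replacement preserves invariance and does not increase the distance. It also gives every point a mass of at least $\delta^2/(16M^2)$. Hence
\[
\frac{\mu(a+t,a'+t)}{\mu(a,a')}\le1+\frac{128M^3\xi}{\delta^2}\le1+\delta ,
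\]
where the last step is \eqref{eq:xi}.
\end{proof}

\begin{theorem}\label{th:dp}
Let Assumptions \ref{as:link} and \ref{as:adv} hold, let $\epsilon>0$, and choose $n_0$ with $2^{n_0}\ge6d|\cE|/\epsilon$. Then Algorithm 2 is $\epsilon$-differentially private over the infinite horizon, for every $\cC$. In particular, if $\cC$ is empty and the protected edges connect the network, it hides every pair of inputs with budget $\epsilon$.
\end{theorem}
\begin{proof}
Fix adjacent inputs, one frame and one coordinate. For a key pair with conditional law $\mu$, let
\[
\bar\mu(a,a')=\frac1M\sum_t\mu(a+t,a'+t).
\]
By \eqref{eq:shift}, $e^{-\delta}\bar\mu\le\mu\le e^\delta\bar\mu$. Under $\bar\mu$, each key is uniform and independent of the difference of the two keys.

Different key pairs are independent given the observations of step b), and the law of these observations does not depend on the input. Define an ideal experiment by replacing $\mu$ with $\bar\mu$ on every protected edge that has no endpoint in $\cC$. This changes the probability of any observed event by a factor between $e^{-3|\cE|\delta}$ and $e^{3|\cE|\delta}$. We claim that the ideal observation has the same law under both inputs.

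\emph{Case 1: $[m]$ is a cluster.} Then $\cC$ is empty and the tree is padded. Condition on the observations of step b). When a message is sent, neither key of its pad has been used before. The sender's key is thus uniform and independent of the message and of all earlier padded messages. The padded messages are therefore independent and uniform, whatever the input. The remaining observations are noisy versions of their codewords.

\emph{Case 2: $[m]$ is not a cluster.} Condition on the following: the observations of the mask generation, the mask pairs on edges that meet $\cC$, the differences of all other mask pairs, and step a) of the agents in $\cC$. These data have the same law under both inputs.

For a cluster $\cH$, the vector $(v_i)_{i\in\cH}$ is now a sum of three terms. They are $(q_i)_{i\in\cH}$, a fixed vector, and the image of independent uniform keys under the signed incidence matrix of the cluster. The cluster is connected, so this matrix maps onto the subgroup of vectors with zero sum modulo $M$. The third term is uniform on that subgroup. Hence the law of $(v_i)_{i\in\cH}$ depends on the input only through the law of $\sum_{i\in\cH}q_i$. By Lemma \ref{le:round} and adjacency, that law is the same under both inputs.

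Different clusters are conditionally independent, so $(v_1,\ldots,v_m)$ has the same conditional law under both inputs. Everything else in the frame is generated from this vector and independent randomness. This proves the claim.

Each coordinate of frame $\ell$ thus has budget at most $6|\cE|2^{-n_\ell}$. For a fixed input, the frames and coordinates are independent. For events that involve finitely many frames, \eqref{eq:dp} therefore holds with budget
\[
6d|\cE|\sum_{\ell\ge1}2^{-n_\ell}\le6d|\cE|2^{-n_0}\sum_{\ell\ge1}(\ell+1)^{-2}\le\epsilon .
\]
The monotone class theorem extends it to all events.
\end{proof}

\begin{remark}
The design and the proof use $V$ only through $u_*$ and $\kappa$. The adversary's channel may therefore be unknown, and may vary with time, provided that \eqref{eq:deny} holds. Case 1 does not use the content of the messages. It applies equally to other distributed computations with a fixed schedule of digital messages.
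\end{remark}

We now show that no algorithm can hide a persistent change of a cluster sum.

\begin{theorem}\label{th:nec}
Let Assumptions \ref{as:link} and \ref{as:adv} hold, and let $\mathcal K$ be any set of signals. Suppose that an algorithm achieves $x_i^k-\bar r^k\to0$ in probability for all $i$ and all $r\in\mathcal K^m$. If it hides $r,r'\in\mathcal K^m$ with a finite budget, then
\[
\sum_{i\in\cH}(r_i^k-r_i'^k)\to0\quad\text{for every cluster }\cH\ne[m].
\]
\end{theorem}
\begin{proof}
Fix a cluster $\cH\ne[m]$, with complement $\cH^c$, and a time $k$. Every edge between $\cH$ and $\cH^c$ is unprotected or has an endpoint in $\cC$. For each transmission across this cut before time $k$, we record one value. We record the reception $y$ if the edge is intercepted or the receiver is in $\cC$. Otherwise we record the symbol $u$. Let $T$ be the list of records.

\emph{Step 1: the list $T$ is private.} Write $T=(T',U)$. Here $U$ lists the symbols on overheard cut edges with no endpoint in $\cC$, and $T'$ is seen directly by the adversary. Fix a value $u=(u_t)$ of $U$ and $\eta\in(0,1)$. No $u_t$ is deniable. Hence, with $V_t$ denoting the relevant channel, there are sets $A_t$ such that
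\[
\sum_{u'\ne u_t}V_t(A_t|u')<\eta\,V_t(A_t|u_t).
\]
The corresponding overheard values $z_t$ do not influence the agents. Given $(T',U)$, they are independent with laws $V_t(\cdot|U_t)$. For any input and any measurable $A$, it follows that
\[
0\le\frac{\PP[T'\in A,\ z_t\in A_t\ \forall t]}{\prod_tV_t(A_t|u_t)}-\PP[T'\in A,U=u]\le\eta .
\]
Apply \eqref{eq:dp} to the event in the numerator and let $\eta\to0$. Since $U$ takes finitely many values, we obtain
\begin{equation}\label{eq:T}
\PP_r[T\in\cdot\,]\le e^\epsilon\,\PP_{r'}[T\in\cdot\,].
\end{equation}

\emph{Step 2: the law of $T$ factors.} This is the rectangle property of communication protocols (see, e.g., \cite{baryossef}). Let $\omega_1$ consist of the private randomness of $\cH$ and the noise in all its unrecorded receptions. Define $\omega_2$ in the same way for $\cH^c$. These are independent. The symbols and states of either side are functions of its own inputs, its own $\omega$, and earlier records.

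Given $(\omega_1,\omega_2)$, the density of $T$ has one factor for each record. The factor is an indicator for a recorded symbol. For a recorded reception, it is the density of $W(\cdot|u)$ with respect to $\sum_{u'}W(\cdot|u')$. Each factor involves only $T$ and the sending side. Integrating out $\omega_1$ and $\omega_2$, the density of $T$ under $r$ takes the form $f_1(T)f_2(T)$. Here $f_1$ depends only on the inputs of $\cH$, and $f_2$ only on those of $\cH^c$. The same factorization shows that the law of $\omega_2$ given $T$ does not depend on the inputs of $\cH$. Write $f_1'f_2'$ for the density under $r'$.

\emph{Step 3: accuracy contradicts privacy.} Let $r''\in\mathcal K^m$ equal $r'$ on $\cH$ and $r$ on $\cH^c$. If the conclusion fails, $\|\bar r^k-\bar r''^k\|$ stays above a positive constant along a subsequence. We take all limits along it.

For $j\in\cH^c$, the state $x_j^k$ distinguishes $r$ from $r''$ with error probability tending to zero. By Step 2, its conditional law given $T$ is the same under both inputs. The total variation distance between the densities $f_1f_2$ and $f_1'f_2$ therefore tends to one. Equivalently, $\EE_r[\min\{1,f_1'/f_1\}]\to0$.

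On the other hand, $\EE_r[f_2'/f_2]\le1$, because $f_1f_2'$ is a probability density. Thus $f_1'f_2'/(f_1f_2)\to0$ in $\PP_r$-probability. By \eqref{eq:T}, this ratio is {\it a.s.} at least $e^{-\epsilon}$, a contradiction.
\end{proof}

\begin{corollary}\label{co:iff}
Let Assumptions \ref{as:link} and \ref{as:adv} hold, and consider algorithms that converge in probability for all constant inputs.
\begin{enumerate}
\item A pair of constant inputs can be hidden with a finite budget if and only if it is adjacent.
\item If $\cC$ is empty, all pairs of inputs can be hidden with a finite budget if and only if the protected edges connect the network.
\end{enumerate}
Whenever a finite budget is possible in these statements, Algorithm 2 attains every $\epsilon>0$, with the accuracy \eqref{eq:rate}.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorems \ref{th:conv} and \ref{th:dp}. For necessity, the signals of $\cC$ are observed directly, and Theorem \ref{th:nec} applies with $\mathcal K$ the constant signals.
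\end{proof}

\section{Examples}

The criterion is easy to evaluate for standard channels.

\begin{proposition}\label{pr:ex}
Consider an overheard edge with alphabet $\cU\subset\mathbb{R}^s$.
\begin{enumerate}
\item If $z=u+\zeta$, with $\zeta$ centered Gaussian of covariance $\tau^2I$ and $\tau>0$, the edge is protected if and only if some symbol lies in the convex hull of the others.
\item If $z=u+\zeta$, where $\zeta$ has independent Laplace coordinates of any positive scale, the edge is protected.
\item If $z$ equals $u$ with a fixed positive probability and is an erasure otherwise, the edge is not protected.
\end{enumerate}
\end{proposition}
\begin{proof}
In the Gaussian case, the density of $V(\cdot|u)$ is a positive function of $z$, times a positive function of $u$, times $e^{\langle u,z\rangle/\tau^2}$. If $u_*$ is a convex combination of other symbols, convexity of the exponential gives \eqref{eq:deny}. Otherwise there is a vector $a$ with $\langle u_*-u,a\rangle>0$ for all $u\ne u_*$. The unit balls centered at $ta$ then violate \eqref{eq:deny} for any given $\kappa$ as $t\to\infty$.

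In the Laplace case, the ratio of any two densities is bounded. In the erasure case, the set $A=\{u_*\}$ violates \eqref{eq:deny}.
\end{proof}

Suppose, for instance, that $\cC$ is empty and every edge is overheard through Gaussian noise. With the alphabet $\{-1,0,1\}$, or with 16-QAM, exact consensus hides all inputs with any budget $\epsilon>0$, however small $\tau$ is. With $\{-1,1\}$, or with any phase-shift keying, no exact algorithm hides two distinct constant inputs with a finite budget, however large $\tau$ is.

In the latter case the classical secret-key rate is still positive \cite{maurer,ahlswede}, since it equals the conditional mutual information of $u$ and $y$ given $z$. So secrecy on average cannot in general be upgraded to pure DP.

\section{Conclusions}

For finite-alphabet links and a passive eavesdropper, exact dynamic average consensus is compatible with pure differential privacy for arbitrary changes precisely when the edges with a deniable symbol connect the network. Every positive budget is then attainable. Under Gaussian or Laplace receiver noise, the algorithm tolerates the same monotone increment bounds as the best non-private algorithm.

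The construction has limitations. It needs a known bound $\kappa$, its hash maps are obtained by random selection, and its constants are large. The proof also relies on the independence of the adversary's noise on overheard edges. Practical codes, and a characterization for noise that is only partly correlated with the receiver's, remain open.

\end{document}
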